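# A Short Proof of the GIPO Performance Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian Importance sampling Policy Optimization (GIPO) learns from stale replay by damping each importance ratio with a Gaussian weight in its logarithm. Its main guarantee is a lower bound on the return of the updated policy. However, the existing proof quotes an off-policy trust region theorem and then needs a truncation argument for both tails of the log-ratio. We replace these with one Bellman identity and one scalar inequality. Pinsker's inequality is the only outside result used beyond elementary calculus and the Bellman equation. The shorter proof also gives a stronger bound, which is two-sided, halves the distribution-shift constant, and has no truncation parameter.

## 1. Introduction

Policy optimization from replay involves three policies. A behavior policy $\mu$ generates the data, a current policy $\pi$ supplies the advantages, and a candidate $\pi'$ is being evaluated. GIPO (Lu et al., 2026) stabilizes this setting by shrinking importance ratios that are far from one. Its surrogate therefore differs from the true return in two ways: states are drawn under $\mu$, and part of the action probability of $\pi'$ is removed. The main theorem of Lu et al. (2026, Theorem 5.2) bounds the combined loss.

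Their proof handles the first error by quoting the off-policy theorem of Meng et al. (2022). For the second, it cuts the log-ratio at a threshold $\tau$ and bounds the lower tail by Markov's inequality under $\pi'$. It then transfers the upper tail to $\mu$ through total variation, applies Markov's inequality again, and recombines the pieces. The threshold remains in the statement and is tuned separately with the Lambert function.

We show that the tails need not be estimated. The damped ratio is bounded below, pointwise, by an expression whose mean involves only total variation and KL divergence. The quoted theorem can also be avoided, by averaging the Bellman equation for $V_{\pi'}-V_\pi$ over the replay distribution.

This paper makes three contributions:

- We write the error of the GIPO surrogate as one exact expectation, without comparing any two state distributions.
- We bound the damping bias by a single pointwise inequality, with no threshold or tail probability.
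- We recover the theorem of Lu et al. for every $\sigma>0$ and $\tau>0$ from a sharper bound, whose penalty vanishes when $\pi'=\mu$.

## 2. Related Work

Two lines of work bear on the proof: (i) improvement bounds under distribution shift, and (ii) control of weighted likelihood ratios by divergences.

### 2.1. Improvement Bounds under Policy Lag

Surrogate lower bounds originate with Kakade and Langford (2002) and were developed by Schulman et al. (2015) and Achiam et al. (2017). Meng et al. (2022) and Queeney et al. (2021) allow a separate behavior policy. The usual argument combines the performance difference lemma with a coupling or a perturbation bound for state occupancies. Our distribution-shift estimate, including its constant, also follows from Theorem 1 of Queeney et al., and we do not claim it as new.

The closest precedent for our derivation is Tomczak et al. (2019, Lemma 5). They express the error of the on-policy surrogate exactly through $Q_{\pi'}-Q_\pi$ and deduce earlier bounds from this formula. Our identity (4) reduces to theirs when $\mu=\pi$ and there is no damping.

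### 2.2. Smooth Weights and Divergence Inequalities

The results above do not cover the bias of the Gaussian weight. To our knowledge, the truncation argument of Lu et al. (2026, Appendix B.2) is the only earlier treatment. We keep their first reduction, which bounds the bias by the largest advantage times the removed probability. Sun et al. (2026) study monotone gates on the ratio, a class that excludes the GIPO multiplier.

Our scalar tool is the Taylor estimate $e^x-1-x\ge\frac12\min(1,e^x)\,x^2$. It is familiar in density estimation, where it compares KL divergence with a squared log-ratio; see Barron and Sheu (1991) and Castellan's lemma in Massart (2007, Chapter 7). What we add is its application to the Gaussian weight, and the observation that the result improves on the truncation bound at every threshold.

## 3. Preliminaries

### 3.1. MDP and Policy Optimization

We work in a standard discounted MDP $\langle\mathcal S,\mathcal A,P,r,\gamma\rangle$ with $\gamma\in(0,1)$, a fixed initial distribution, and bounded rewards. The reward bound enters no estimate, and Appendix B covers unbounded rewards. States and actions may be discrete or continuous. Policies are stationary and are written as densities over actions.

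Let $V_\pi$ be the value function of $\pi$, and put $(Pf)(s,a)=\mathbb E_{s'\sim P(\cdot\mid s,a)}[f(s')]$. The return, advantage and normalized occupancy are

$$
J(\pi)=\mathbb E[V_\pi(s_0)],\qquad A_\pi=r+\gamma PV_\pi-V_\pi,\qquad d_\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\,{\Pr}_\pi(s_t\in\cdot).
$$

For a policy $p$, the symbol $\mathbb E_p$ denotes the average over $a\sim p(\cdot\mid s)$ at a given state. The Bellman equation reads $V_p=\mathbb E_p[r+\gamma PV_p]$. In particular, $\mathbb E_\pi[A_\pi]=0$.

### 3.2. Divergences

Total variation is $D_{\rm TV}(p,q)=\frac12\int|p-q|=1-\int\min(p,q)$. We use

$$
\big|\mathbb E_p[f]-\mathbb E_q[f]\big|\le2\|f\|_\infty D_{\rm TV}(p,q),\qquad D_{\rm TV}(p,q)\le\sqrt{\tfrac12D_{\rm KL}(p\,\|\,q)}.\tag{1}
$$

The first inequality is immediate from the definition. The second is Pinsker's inequality (Tsybakov, 2009, Lemma 2.5). For policies, $D^{\max}_{\rm TV}$ and $D^{\max}_{\rm KL}$ denote suprema over states.

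### 3.3. The GIPO Surrogate and Its Guarantee

Fix $\sigma>0$. The importance ratio, Gaussian weight and effective multiplier are

$$
\rho'=\frac{\pi'(a\mid s)}{\mu(a\mid s)},\qquad\omega=\exp\Big(-\frac{(\log\rho')^2}{2\sigma^2}\Big),\qquad m=\omega\rho',
$$

with $m=0$ wherever either density vanishes. We omit the stop-gradient operator, which does not change values. The surrogate is

$$
\tilde L(\pi')=J(\pi)+\frac1{1-\gamma}\,\mathbb E_{s\sim d_\mu}\mathbb E_\mu[mA_\pi].\tag{2}
$$

Assume $|A_\pi|\le\varepsilon$, and set

$$
C=\frac{4\gamma\varepsilon}{(1-\gamma)^2},\qquad\delta=D^{\max}_{\rm KL}(\mu,\pi'),\qquad
\Delta=\sqrt{D^{\max}_{\rm KL}(\mu,\pi)\,D^{\max}_{\rm KL}(\pi,\pi')}+D^{\max}_{\rm KL}(\pi,\pi').
$$

Theorem 5.2 of Lu et al. (2026) states that, for every $\tau>0$,

$$
J(\pi')\ge\tilde L(\pi')-C\Delta-\frac{\varepsilon}{1-\gamma}\left(\frac{\tau^2}{2\sigma^2}+2e^{-\tau}+\sqrt{\frac\delta2}\right).\tag{3}
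$$

## 4. Theory Foundation

This section gives the decomposition, the lemma and the theorem. Appendix A proves them in the same order.

### 4.1. Performance Guarantee for GIPO

Let $W=V_{\pi'}-V_\pi$. The error of the surrogate is exactly

$$
(1-\gamma)\big(J(\pi')-\tilde L(\pi')\big)
=\mathbb E_{s\sim d_\mu}\Big[\underbrace{\mathbb E_{\pi'}[A_\pi]-\mathbb E_\mu[mA_\pi]}_{\text{damping term}}
+\underbrace{\gamma\big(\mathbb E_{\pi'}[PW]-\mathbb E_\mu[PW]\big)}_{\text{shift term}}\Big].\tag{4}
$$

Each term compares two averages over actions at the same state. The shift term is controlled by (1). The damping term is controlled by the probability that the Gaussian weight removes.

**Lemma 4.1 (Removed mass).** *At every state,*

$$
1-\mathbb E_\mu[m]\;\le\;\beta:=\min\left\{1,\ \sqrt{\frac\delta2}+\frac{\delta}{\sigma^2}\right\}.
$$

**Theorem 4.2 (Two-sided performance bound).** *For any policies $\mu,\pi,\pi'$ with $|A_\pi|\le\varepsilon$, and any $\sigma>0$,*

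$$
\big|J(\pi')-\tilde L(\pi')\big|\le C\,D^{\max}_{\rm TV}(\mu,\pi')\,D^{\max}_{\rm TV}(\pi,\pi')+\frac{\varepsilon\beta}{1-\gamma}.\tag{5}
$$

*Consequently, (3) holds for every $\tau>0$, even with $C/2$ in place of $C$.*

### 4.2. Properties of the Bound

**No residual penalty.** The right side of (5) is zero when $\pi'=\mu$. The bracket in (3) stays positive there, even at the best threshold. For $\sigma=1$ its minimum is about $1.22$, which exceeds the trivial bound of $1$ on the removed mass.

**Other weights.** The proof uses only $0\le\omega\le1$ and $\omega\ge1-(\log\rho')^2/(2\sigma^2)$. It therefore applies when the ratio inside $\omega$ is clamped to an interval containing $1$. It also covers Advantage-Aware GIPO, with $\sigma=\min(\sigma_{\rm pos},\sigma_{\rm neg})$.

## 5. Conclusion and Future Work

The GIPO performance bound follows from a Bellman identity and a second-order Taylor estimate. This removes the quoted trust region theorem and the tail analysis, and it strengthens the conclusion. A natural next step is to track the error of a learned critic through (4), since both (3) and (5) assume exact advantages.

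## Impact Statement

This work concerns the analysis of an existing algorithm and introduces no new system or data.

## Appendix A. Proofs

### A.1. Derivation of Identity (4)

Subtracting $V_\pi$ from the Bellman equation of $\pi'$ gives

$$
W=\mathbb E_{\pi'}[A_\pi+\gamma PW].\tag{6}
$$

Since $W$ is bounded, $W(s_0)=\sum_{t\ge0}\gamma^t\big(W(s_t)-\gamma W(s_{t+1})\big)$ along any trajectory. Averaging over trajectories of $\mu$ gives

$$
(1-\gamma)\big(J(\pi')-J(\pi)\big)=\mathbb E_{s\sim d_\mu}\big[W-\gamma\,\mathbb E_\mu[PW]\big].
$$

Substitute (6) for the first $W$, and subtract $\mathbb E_{s\sim d_\mu}\mathbb E_\mu[mA_\pi]$ from both sides. By (2), the result is (4). $\square$

### A.2. Proof of Lemma 4.1

The bound by $1$ holds because $m\ge0$. For the other bound we may assume $\delta<\infty$, so that $x=\log\rho'$ is finite $\mu$-almost surely. By Taylor's theorem, $\rho'-1-x=\frac12e^\xi x^2$ for some $\xi$ between $0$ and $x$, and $e^\xi\ge\min(1,\rho')$. Using also $e^{-u}\ge1-u$, we get

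$$
m\;\ge\;\min(1,\rho')\,\omega\;\ge\;\min(1,\rho')\Big(1-\frac{x^2}{2\sigma^2}\Big)\;\ge\;\min(1,\rho')-\frac{\rho'-1-\log\rho'}{\sigma^2}.
$$

Now apply $\mathbb E_\mu$. By (1), $\mathbb E_\mu[\min(1,\rho')]=1-D_{\rm TV}(\mu,\pi')\ge1-\sqrt{\delta/2}$. Moreover, $\mathbb E_\mu[\rho']\le1$ and $\mathbb E_\mu[-\log\rho']=D_{\rm KL}(\mu\,\|\,\pi')\le\delta$. Hence $\mathbb E_\mu[m]\ge1-\sqrt{\delta/2}-\delta/\sigma^2$. $\square$

### A.3. Proof of Theorem 4.2

**Step 1: the bound (5).** The damping term in (4) integrates $A_\pi$ against $\pi'-m\mu$. This density is nonnegative because $\omega\le1$, and its mass is at most $\beta$ by Lemma 4.1. The damping term is thus at most $\varepsilon\beta$ in absolute value.

Since $\mathbb E_\pi[A_\pi]=0$, (1) and (6) give $\|W\|_\infty\le2\varepsilon D^{\max}_{\rm TV}(\pi,\pi')+\gamma\|W\|_\infty$. By (1) again, the shift term has absolute value at most

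$$
2\gamma\|W\|_\infty D^{\max}_{\rm TV}(\mu,\pi')\le\frac{4\gamma\varepsilon}{1-\gamma}\,D^{\max}_{\rm TV}(\mu,\pi')\,D^{\max}_{\rm TV}(\pi,\pi').
$$

Adding the two bounds and dividing by $1-\gamma$ proves (5).

**Step 2: the form (3).** The triangle inequality through $\pi$ and Pinsker's inequality give $D^{\max}_{\rm TV}(\mu,\pi')\,D^{\max}_{\rm TV}(\pi,\pi')\le\Delta/2$. It remains to check that

$$
\beta\le\frac{\tau^2}{2\sigma^2}+2e^{-\tau}+\sqrt{\frac\delta2}.
$$

If $\delta\le\tau^2/2$, this is immediate from the definition of $\beta$. Otherwise $\sqrt{\delta/2}>\tau/2$, while $2e^{-\tau}\ge\frac12e^{1-\tau}\ge1-\tau/2$. The right side then exceeds $1\ge\beta$. $\square$

## Appendix B. Unbounded Rewards

Lu et al. work in the standard setting and do not spell out a condition on rewards. Appendix A uses bounded rewards only to ensure that the values exist and that $W$ is bounded.

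For unbounded rewards, make the usual assumptions behind the performance difference lemma. That is, returns converge absolutely, and from every starting state the mean of $\gamma^t|V_\pi(s_t)|$ under $\pi'$ is finite and tends to zero. Telescoping $V_\pi$ then identifies $W(s)$ with the mean of $\sum_t\gamma^tA_\pi(s_t,a_t)$ under $\pi'$ started at $s$. Thus $|W|\le\varepsilon/(1-\gamma)$, and Appendix A applies unchanged.

Some convention of this kind is needed for (3) itself. Consider states $n=0,1,\dots$, starting from $0$, where the agent either stops with reward $\gamma^{-n}$ or moves to $n+1$ with reward $0$. The return equals the probability of ever stopping. Let $\mu=\pi$ stop with probability $1/(n+2)$, and let $\pi'$ stop with probability $1/(n+2)^2$. Then $V_\pi(n)=\gamma^{-n}$ and $A_\pi=0$, so we may take $\varepsilon=0$. All divergences in (3) are finite, yet $\tilde L(\pi')=1$ and $J(\pi')=1/2$.
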